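# An Inverse Look at Exponential and Cosine Step Sizes: Optimality, Uniqueness, and Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential and cosine step sizes are standard schedules for Stochastic Gradient Descent (SGD), and much is known about their convergence rates. A rate, however, says little about the shape of a schedule. We ask whether there is a problem on which the cosine is the best of *all* step size sequences, and we answer for quadratics with additive noise. For every large horizon $T$, we give a problem on which the cosine minimizes the expected squared gradient norm of the last iterate up to a factor $1+O(T^{-1/3})$, and the best schedule converges to the cosine. The limiting noise spectrum of such problems is unique. We compute it, and it necessarily puts mass on *negative* eigenvalues. On convex quadratics, a single shorter schedule matches the cosine on all problems at once, up to an exponentially small term, although it cannot save more than 1% of the steps. More generally, we prove that a schedule is either optimal for some problem or can be shortened uniformly, and we give an exact test that decides between the two. Exponential decay passes the test. Stagewise decay and the cosine with a positive floor fail it.

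## 1. Introduction

Choosing a step size schedule for SGD means choosing a curve, and practice has settled on very few of them. Li, Zhuang, and Orabona (2021) gave the first convergence guarantees for two such curves, the exponential and the cosine. They proved that both adapt to the noise level under the Polyak-Łojasiewicz (PL) condition, and they noticed that the two analyses are similar. Their rate in $T$ for the noisy PL case favors the exponential, while their experiments slightly favor the cosine.

These guarantees use two features of the cosine: its steps sum to $\Omega(T)$, and it vanishes quadratically at the end. The curve $(1-t/T)^2$ has both features. So, the guarantees cannot tell whether the cosine itself is the right curve for anything.

In this paper, we fix the schedule and solve for the problem: *for which problems, if any, is a given schedule the best one?* Constant factors now matter, and the schedule has to compete with every nonnegative sequence. Our contributions, all for quadratics with additive noise, are the following.

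- The cosine step size is *asymptotically optimal, including the constant*, on an explicit non-convex problem. Every near-optimal schedule for that problem is close to the cosine (Theorem 1).
- A schedule is optimal for some problem *if and only if* its inverse square, as a function of the sum of the remaining steps, is a Laplace transform. Otherwise, one shorter schedule replaces it on all problems (Theorem 2).
- An optimal schedule *determines* how the noise is distributed over the eigenvalues of the Hessian (Theorem 3). The exponential corresponds to a convex problem, whereas the cosine requires negative curvature.
- The cosine is not optimal for any sequence of convex problems, but for some it wastes at most 1% of its steps (Theorem 4).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the theorems and their proofs, and Section 5 applies them to common schedules. The lemmas are proved in the Appendix.

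## 2. Related Work

**Exponential and cosine step sizes** The cosine schedule is due to Loshchilov and Hutter (2017). Ge et al. (2019) showed that geometric decay is minimax optimal for least squares up to a logarithm. The guarantees of Li et al. (2021) were extended by Vaswani et al. (2022) and sharpened by Jiang et al. (2024). Attia and Koren (2025) proved that annealing reduces the sensitivity to the initial step size. None of these results identifies a schedule as the minimizer of the error.

**Optimal schedules for a given spectrum** The closest works go from the problem to the schedule. Pan et al. (2022) build a schedule from the Hessian spectrum, prove it optimal up to constants for skewed spectra, and observe numerically that it can resemble the cosine. Li et al. (2026) and Bordelon and Mori (2026) optimize continuous-time models with power-law spectra. They obtain power decays, possibly after a constant phase, and Li et al. (2026) determine when the cosine has the optimal *rate*. The variational rule in Section 4.1 comes from these two papers. To our knowledge, the inverse question and the spectrum of the cosine are new.

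**Worst-case optimal schedules** Linear decay is optimal for the last iterate on convex Lipschitz functions (Zamani and Glineur, 2023; Defazio et al., 2023). Grimmer and Shen (2026) derive minimax optimal schedules for smooth convex SGD. Tang et al. (2025) fit a family of schedules that includes the cosine to a min-max problem over the curvature. We study optimality on individual problems instead.

**Inverse optimality** Our question is the analogue for SGD of the one Kalman (1964) asked for linear control. The separation argument for Theorem 2 follows the pattern of the complete class theorems of Wald (1950). The contour in Lemma 2 is a steepest descent path known from Bessel functions of imaginary order (Temme, 1994). Roni et al. (2026) use the link between the cosine and the cycloid as a design heuristic.

## 3. Problem Set-up

**Notation** Vectors are in bold. The positive constants $c,C$ may change from line to line. They may depend on the shape of the schedule, but not on $T$ or on the problem. We write $F\asymp G$ if $cG\le F\le CG$. All measures are nonnegative, and *vague* convergence is convergence against continuous functions with compact support.

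**Setting and Assumptions** Let $f(\mathbf x)=\frac12\mathbf x^\top H\mathbf x$ with $H$ symmetric. SGD starts from $\mathbf x_1$ and sets $\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf g_t$ for $t=1,\dots,T$. A *problem* is a triple $(H,\Sigma,\mathbf x_1)$, in any finite dimension, such that:

- **(A1)** The eigenvalues of $H$ lie in $[-LT^{-2/3},L]$.
- **(A2)** Given the past, $\mathbf g_t$ has mean $\nabla f(\mathbf x_t)$ and covariance $\Sigma$.

The problem is *convex* if $H\succeq0$. A *schedule* is any deterministic $\eta\in[0,\infty)^T$, and shorter schedules are padded with zeros. Its error is $R(\eta)=\mathbb E\|\nabla f(\mathbf x_{T+1})\|^2$. We write $R_0=\|\nabla f(\mathbf x_1)\|^2$, and $R^\star_q$ for the infimum of $R$ over schedules with at most $qT$ nonzero steps.

Let $(\lambda_j,\mathbf v_j)$ be orthonormal eigenpairs of $H$. We rescale by $z_j=2T\lambda_j/L\in Z_T:=[-2T^{1/3},2T]$ and $\gamma_t=L\eta_t/T$, and define
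$$s_t=\sum_{i>t}\gamma_i,\qquad Q_t=\sum_{i>t}\gamma_i^2,\qquad P_t(z)=\prod_{i>t}\Big(1-\frac{z\gamma_i}2\Big)^2 .$$
The noise terms are uncorrelated, so unrolling the update gives
$$R(\eta)=B+V,\qquad B=\int P_0\,d\beta,\qquad V=T\sum_{t=1}^T\gamma_t^2M_t,\qquad M_t=\int P_t\,d\nu, \tag{1}$$
where
$$\beta=\sum_j\lambda_j^2\langle\mathbf x_1,\mathbf v_j\rangle^2\delta_{z_j},\qquad \nu=\frac T{L^2}\sum_j\lambda_j^2\,(\mathbf v_j^\top\Sigma\mathbf v_j)\,\delta_{z_j}.$$
We call $\nu$ the *noise spectrum*. Any two finitely supported measures $\beta,\nu$ on $Z_T\setminus\{0\}$ come from a diagonal problem.

**Discussion on the assumptions** The squared gradient norm is the usual criterion in the non-convex case. On convex problems, replacing $\lambda_j^2$ by $\lambda_j/2$ turns (1) into a formula for $\mathbb Ef(\mathbf x_{T+1})-\min f$. Hence, *all our statements on convex problems also hold for the suboptimality gap*.

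Problems depend on $T$, because the curvatures that are sensitive to the entire schedule are of order $L/T$. The lower limit in (A1) lies far beyond this scale: over a run, such an eigenvalue amplifies errors by $\exp(cT^{1/3})$.

An indefinite quadratic should be read as a local model. If the noise and the competing steps are bounded, all iterates stay in a fixed box. One can then modify $f$ outside the box to make it bounded from below.

**Exponential and Cosine Step Size** A *shape* is a right-continuous, piecewise continuous function $h:[0,1]\to[0,1]$ that is bounded away from zero on $[0,\theta]$ for each $\theta<1$. It defines the schedule $\eta^h_t=h(t/T)/L$. The cosine step size $\eta^{\cos}$ has $h(\theta)=\frac12(1+\cos\pi\theta)$. The exponential step size has $h(\theta)=e^{-\kappa\theta}$ with $\kappa>0$. Thus, we fix the ratio between its last and first steps, which is the quantity tuned in the experiments of Li et al. (2021).

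We say that $h$ is **optimal** for a sequence of problems, one for each large $T$, if $0<R(\eta^h)$, $R_0\le T^{O(1)}R(\eta^h)$, and
$$\lim_{T\to\infty}\frac{R_1^\star}{R(\eta^h)}=1,\qquad \liminf_{T\to\infty}\frac{R_q^\star}{R(\eta^h)}>1\quad\text{for every }q<1. \tag{2}$$
The condition on $R_0$ excludes essentially noiseless problems. The second condition in (2) excludes problems on which the choice of the schedule is irrelevant.

## 4. Optimality of Cosine and Exponential Step Sizes

### 4.1 Curvature and Step Sizes

For a shape $h$, let $s(\theta)=\int_\theta^1h$ and $S=s(0)$. Define $\psi$ and the *kernel* $K_h$ by
$$\psi(s(\theta))=h(\theta),\qquad K_h(s)=\psi(s)^{-2}.$$
In words, $\psi$ is the step size as a function of the sum of the remaining steps. Note that $\int_0^Sds/\psi=1$.

We start with an informal computation. For small steps, $P_t(z)\approx e^{-zs_t}$, so $V\approx\int_0^S\psi K$ with $K(s)=\int e^{-zs}d\nu(z)$. By Cauchy-Schwarz, $\int_0^S\psi K\ge(\int_0^S\sqrt K)^2$, with equality when $\psi^2K$ is constant. Reading this rule backwards suggests a definition. A measure $\rho$ on $\mathbb R$ is a **spectrum** of $h$ if
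$$K_h(s)=\int e^{-zs}\,d\rho(z)\qquad\text{for almost every }s\in(0,S). \tag{3}$$
A measure is determined by its Laplace transform on any open interval where that transform is finite. So, a shape has at most one spectrum.

For the exponential, $K_h(s)=\kappa^{-2}(s+r)^{-2}$ with $r=e^{-\kappa}/\kappa$. Its spectrum has density $\kappa^{-2}ze^{-rz}$ on $z>0$.

For the cosine, $S=1/2$ and the graph of $\psi$ is half an arch of a rescaled cycloid. With $u=\pi(1-\theta)$,
$$K_{\cos}(s)=\frac1{\sin^4(u/2)},\qquad\text{where}\quad 2\pi s=u-\sin u. \tag{4}$$
We use (4) to define $K_{\cos}$ on all of $(0,1)$. The relation between $s$ and $u$ is Kepler's equation with eccentricity one. Although it defines $u$ only implicitly, the Laplace transform can be inverted. For $y>0$, put
$$x=\arccos\frac y{\sinh y},\qquad r=\frac{\sin x\cosh y-x}{2\pi},\qquad w(r)=\frac{\sinh y}{\cosh y-\cos x}. \tag{5}$$
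Lemma 2 below shows that this defines a positive function $w$ on $(0,\infty)$, and that
$$K_{\cos}(s)=k(s)+k(1-s),\qquad k(s)=\frac2{\pi^2}\int_0^\infty\frac{w(r)}{(s+r)^2}\,dr. \tag{6}$$
Consequently, the cosine has a spectrum, with density
$$\rho_{\cos}(z)=\frac2{\pi^2}\int_0^\infty w(r)\,ze^{-rz}\,dr,\qquad\rho_{\cos}(-z)=e^{-z}\rho_{\cos}(z),\qquad z>0. \tag{7}$$

Identity (6) gives an exact form to the similarity between the two step sizes. The term $k(s)$ is a mixture of kernels of exponentially *decaying* schedules. The term $k(1-s)$ is the same mixture for exponentially *growing* ones, and it accounts for the flat start of the cosine.

### 4.2 Optimality Guarantees

Let $\operatorname{dist}(\eta)=\frac LT\sum_t|\eta_t-\eta_t^{\cos}|$.

**Theorem 1** (The cosine is optimal). *There are absolute constants $C,T_0$ such that, for every $T\ge T_0$, there is a problem in dimension $2T+1$ on which every $\eta\in[0,\infty)^T$ satisfies*
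$$\frac{R(\eta)}{R(\eta^{\cos})}\ \ge\ 1-\frac C{T^{1/3}}+\frac1{50}\min\{1,\operatorname{dist}(\eta)^2\}.$$

**The competitors** The schedule $\eta$ may be non-monotone, may take steps far above $1/L$, and may be designed with full knowledge of the problem. Still, if it is at least as good as the cosine, then $\operatorname{dist}(\eta)=O(T^{-1/6})$.

**Theorem 2** (Optimal or uniformly too long). *Let $h$ be a shape.*

*(i) If $h$ has a spectrum, then $h$ is optimal for some sequence of problems. If the spectrum is supported on $[0,\infty)$, the problems can be chosen convex.*

*(ii) If $h$ has no spectrum, there is $q<1$ such that, for every large $T$, one schedule $\tilde\eta$ with at most $qT$ steps satisfies, on every problem,*
$$R(\tilde\eta)\le(1+CT^{-1/3})R(\eta^h)+e^{-cT^{1/3}}R_0 .$$

*(iii) If $h$ has no spectrum supported on $[0,\infty)$, there is $q<1$ such that, for every large $T$, one schedule $\tilde\eta$ with at most $qT$ steps satisfies, on every convex problem,*
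$$R(\tilde\eta)\le R(\eta^h)+e^{-cT}R_0 .$$

**A complete test** Parts (ii) and (iii) rule out (2). So, a shape is optimal for some problems exactly when it has a spectrum, and for some convex problems exactly when that spectrum lies in $[0,\infty)$. The replacement $\tilde\eta$ depends only on $h$, $T$, and $L$, and its steps are at most $5/(4L)$.

**Theorem 3** (The schedule determines the spectrum). *Let $h$ have spectrum $\rho$ and be optimal for a sequence of problems with noise spectra $\nu_T$. Then the measures $\nu_T/R(\eta^h)$ are uniformly bounded on each compact set, and each of their vague limit points is a positive multiple of $\rho$.*

**The problem behind the cosine** Up to scale, (7) is therefore the only noise spectrum for which the cosine is optimal. With isotropic noise, $\nu$ counts eigenvalues with weight proportional to $z^2$, so the corresponding eigenvalue density is $\rho_{\cos}(z)/z^2$. On the positive side, this behaves as $z^{-2}$ near zero and as $z^{-5/3}$ for large $z$. The negative side is its mirror image, damped by $e^{-|z|}$.

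**Theorem 4** (The cosine on convex problems). *The conclusion of Theorem 2(iii) holds for the cosine. However, there is a sequence of convex problems, with $R_0=O(R(\eta^{\cos}))$, on which $\liminf_TR^\star_{0.99}/R(\eta^{\cos})>1$.*

**Proofs of the Theorems** We use four lemmas.

**Lemma 1.** *For all real $z$, $P_t(z)\ge e^{-zs_t}(1-z^2Q_t/2)$. If $z\gamma_i\le5/2$ for all $i$, then $P_t(z)\le e^{-zs_t}$.*

**Lemma 2.** *In (5), $y\mapsto r$ is a bijection of $(0,\infty)$ and $w\ge1$. For $s\in(0,1)$, identity (6) holds and $K_{\cos}(s)=\int e^{-zs}\rho_{\cos}(z)\,dz$. Moreover, $\rho_{\cos}(z)\asymp1+z^{1/3}$ for $z>0$.*

**Lemma 3.** *Let $h$ be a shape and $q\in(0,1]$. Let $\rho\ne0$ be a measure whose Laplace transform $K$ is finite on $(0,S]$, with $\int_0^S\psi K<\infty$. Then there are $b_0>0$ and a sequence of problems with constant $R_0$ such that*
$$R(\eta^h)\to b_0+\int_0^S\psi K,\qquad\liminf_TR^\star_{q'}\ge b_0+\frac1q\Big(\int_0^S\sqrt K\Big)^2\quad\text{for }0<q'\le q.$$
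*The inequality is strict if $q'<q$. The problems are convex if $\rho$ is supported on $[0,\infty)$.*

For the last lemma, fix a continuity point $\theta_1\in(0,1)$ of $h$, and put $a=s(\theta_1)$, $J=[a,S]$, and $n=\lfloor\theta_1T\rfloor$. Call the first $n$ steps of $\eta^h$ its *head*, and let
$$p_t(z)=\prod_{t<i\le n}(1-z\gamma_i/2)^2,\qquad W(z)=T\sum_{t\le n}\gamma_t^2p_t(z).$$
Since $p_t-p_{t-1}=p_tz\gamma_t(1-z\gamma_t/4)$, for $z\ne0$ we have
$$W(z)=\frac1z\sum_{t\le n}\frac{T\gamma_t}{1-z\gamma_t/4}\,(p_t-p_{t-1}). \tag{8}$$
If the head is replaced by another block of steps, whose quantities we mark with a tilde, then
$$\tilde V-V=\int(\tilde W-W)P_n\,d\nu,\qquad\int WP_n\,d\nu\le V. \tag{9}$$
Let $e_z$ be the probability measure on $J$ with density proportional to $e^{-zs}$. Set $e_{+\infty}=\delta_a$ and $e_{-\infty}=\delta_S$, so that $z\mapsto e_z$ is weakly continuous on $[-\infty,\infty]$.

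**Lemma 4.** *Let $\phi$ be continuous on $J$, with $\phi(a)\le0$ and $\int_J\phi K_h>0$. There are $\epsilon>0$ and $q<1$ such that, for large $T$, the head can be replaced by a block with the same sum and with steps at most $5/(4L)$, so that the new schedule has at most $qT$ steps and, uniformly on $Z_T$,*
$$\tilde W(z)\le\big(1+\epsilon m(z)+o(1)\big)W(z),\qquad m(z):=\frac{\int\phi\,de_z}{\int\psi\,de_z}.$$
*Moreover, $\tilde B\le(1+CT^{-1/3})B+e^{-cT^{1/3}}R_0$ on every problem.*

*Proof of Theorem 1.* Write $K=K_{\cos}$ and $\rho=\rho_{\cos}$. Apply $T$-point Gaussian quadrature to the weight $\rho$, separately on $[-2T^{1/3},0]$ and on $[0,2T]$. The nodes are interior, the weights are positive, and the rules are exact up to degree $2T-1$. This gives a measure $\nu$ with $2T$ atoms in $Z_T\setminus\{0\}$ such that $M_t=\int_{Z_T}P_t\,\rho\,dz$ for every schedule and every $t\ge1$. Take $\beta=(e^\pi/\pi)\delta_{2\pi}$.

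Let $\Theta(s)=\int_0^s\sqrt K$. By (4), $\Theta(s)=u/\pi$ and $(\Theta^{-1})'(\theta)=\sin^2(\pi\theta/2)$. By (4) and Lemma 2, on $(0,3/4]$ we have
$$K\asymp s^{-4/3},\qquad K''\le Cs^{-10/3},\qquad(\sqrt K)'\le C,\qquad\Theta\le Cs^{1/3}. \tag{10}$$

*Step 1: the error of the cosine.* Here $s_0=(T-1)/(2T)$, so Lemma 1 gives $B\le e^{\pi/T}/\pi$. Since $h$ decreases, $s((t+1)/T)\le s_t\le1/2$, and $K$ decreases on $(0,1/2]$. So, $M_t\le K(s_t)\le h((t+1)/T)^{-2}$ for $t\le T-2$. With $j=T-t\ge2$, and because $\sin x/x$ decreases,
$$T\gamma_t^2M_t\le\frac1T\left(\frac{\sin(\pi j/2T)}{\sin(\pi(j-1)/2T)}\right)^4\le\frac1T\Big(\frac j{j-1}\Big)^4 .$$
The term $t=T-1$ is at most $CT^{-5}\nu(Z_T)\le CT^{-11/3}$, and $\gamma_T=0$. Summing,
$$R(\eta^{\cos})\le1+\frac1\pi+\frac{C\ln T}T. \tag{11}$$
It now suffices to prove that every schedule satisfies
$$R(\eta)\ge1+\frac1\pi+\frac1{36}\min\{1,\operatorname{dist}(\eta)^2\}-CT^{-1/3}, \tag{12}$$
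because $36(1+1/\pi)<50$. This is immediate if $R(\eta)>3/2$, so assume $R(\eta)\le3/2$.

*Step 2: a good schedule has small steps.* Let $\tau_t=s_t+1/T$. For $0\le z\le1/\tau_t$, we have $P_t(z)\ge(1-zs_t/2)^2\ge1/4$. Hence, $M_t\ge c\tau_t^{-4/3}$ by Lemma 2, and $V\le3/2$ gives $\sum_t\gamma_t^2\tau_t^{-4/3}\le C/T$. Since $\tau_t$ is nonincreasing and at least $1/T$, for large $T$ we get
$$Q_t\le\frac{C\tau_t^{4/3}}T,\qquad\gamma_t\le CT^{-1/6}\tau_t\le\frac{\tau_t}2,\qquad\sum_{t:\,s_t<3/4}\gamma_t^2\le\frac CT. \tag{13}$$

*Step 3: comparison with the kernel.* Put
$$\ell_t=\gamma_t\sqrt{M_t},\qquad\Theta_t=\Theta(\min\{s_t,3/4\}),\qquad d_t=\Theta_{t-1}-\Theta_t\ge0 .$$
We claim that
$$\sum_t(d_t-\ell_t)_+\le CT^{-1/3}. \tag{14}$$
If $s_t\ge3/4$, then $d_t=0$. If $s_t<1/T$, then $s_{t-1}<2/T$ by (13), so these indices contribute at most $\Theta(2/T)\le CT^{-1/3}$.

Now let $1/T\le s_t<3/4$. The part of $\int e^{-zs_t}\rho\,dz$ with $z>2T$ is at most $K''(s_t)/T^2$. By (7), the part with $z<-2T^{1/3}$ is at most $\int_{2T^{1/3}}^\infty e^{-z/4}\rho(z)\,dz\le C/T$. So, Lemma 1, (10), and (13) give
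$$M_t\ge K(s_t)-(Q_t+T^{-2})K''(s_t)-\frac CT\ge K(s_t)-\frac{Cs_t^{-7/3}}T,$$
where we used $Q_t+T^{-2}\le Cs_t/T$. It follows that $\sqrt{M_t}\ge\sqrt{K(s_t)}-Cs_t^{-5/3}/T$. Also, $d_t\le\gamma_t\sqrt{K(s_t)}+C\gamma_t^2$ by (10). Therefore,
$$d_t-\ell_t\le C\gamma_t^2+C\gamma_ts_t^{-5/3}/T .$$
For these indices $s_{t-1}\le2s_t$, so $\sum\gamma_ts_t^{-5/3}\le C\int_{1/T}^\infty s^{-5/3}ds\le CT^{2/3}$. Together with (13), this proves (14).

*Step 4: adding the bias.* By Cauchy-Schwarz and (14), $\sqrt V\ge\sum_t\ell_t\ge\Theta_0-CT^{-1/3}$. Since $\Theta(3/4)>5/4>\sqrt{3/2}$, we must have $s_0<3/4$ for large $T$. In particular, $Q_0\le C/T$.

Let $v=\pi(1-\Theta_0)$, so that $\pi-2\pi s_0=v+\sin v$. We have $e^{v+\sin v}\ge1+2v$. For $v\le0$, this follows from $\sin v\ge v$. For $0\le v\le\pi$, it follows from $e^{v+\sin v}\ge1+v+\sin v+v^2/2$ and $\sin v\ge v-v^2/2$. So, by Lemma 1,
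$$B\ge\frac1\pi+2(1-\Theta_0)-\frac CT .$$
Put $X=T\sum_t(\ell_t-1/T)^2$ and $Y=\sum_t|\ell_t-d_t|$. Then $V=X+2\sum_t\ell_t-1$ and $\Theta_0=\sum_td_t$. Using (14),
$$R(\eta)\ge1+\frac1\pi+X+2\sum_t(\ell_t-d_t)-\frac CT\ge1+\frac1\pi+X+2Y-CT^{-1/3}. \tag{15}$$

*Step 5: distance to the cosine.* Let $D=\sum_t|d_t-1/T|\le\sqrt X+Y$. By (15), $Y\le1$, so $D^2\le2(X+2Y)$. The mean value theorem gives $\gamma_t=d_t\sin^2(\pi\xi_t/2)$ for some $\xi_t\in[\Theta_t,\Theta_{t-1}]$, and $|\xi_t-(T-t)/T|\le D+1/T$. The cosine has $\gamma_t^{\cos}=\frac1T\sin^2\frac{\pi(T-t)}{2T}$. Hence,
$$\operatorname{dist}(\eta)=\sum_t|\gamma_t-\gamma_t^{\cos}|\le D+\frac\pi2\Big(D+\frac1T\Big)\le3D+\frac2T .$$
Thus $\operatorname{dist}(\eta)^2\le36(X+2Y)+8/T^2$, and (15) implies (12). ∎

*Proof of Theorem 2.* For (i), apply Lemma 3 to the spectrum, with $q=1$. Here $K(S)<\infty$ by Fatou's lemma, and $\int_0^S\psi K=\int_0^S\sqrt K=\int_0^Sds/\psi=1$. This gives (2).

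Let $Z=\mathbb R$ in case (ii) and $Z=[0,\infty)$ in case (iii). Suppose that, for every continuity point $\theta_1$, the kernel $K_h$ agrees almost everywhere on $J$ with the Laplace transform of a measure on $Z$. By uniqueness, all these measures coincide, and they form a spectrum of $h$ on $Z$. So, there is a $\theta_1$ for which no such measure exists, and we fix it.

Let $\bar Z$ be the closure of $Z$ in $[-\infty,\infty]$. The mixtures $\int e_z\,d\mu(z)$, over probability measures $\mu$ on $\bar Z$, form a convex and weak-* compact set. The probability measure on $J$ with density proportional to $K_h$ is not in this set. Indeed, it has no atoms, so $\mu$ could not charge $\pm\infty$, and $K_h$ would be a Laplace transform on $J$.

By the Hahn-Banach theorem, after subtracting a constant, there are a continuous $\phi$ and $c_0>0$ with
$$\int_J\phi K_h>0,\qquad\int\phi\,de_z\le-c_0\quad\text{for all }z\in\bar Z.$$
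Taking $z=+\infty$ shows that $\phi(a)<0$. As $\psi\le1$, Lemma 4 gives $\tilde W\le(1-\epsilon c_0/2)W$ on $Z\cap Z_T$ for large $T$. By (9), $\tilde V\le V$. With the bound on $\tilde B$, this proves (ii).

For (iii), we also prepend $\lceil\delta T\rceil$ steps of size $1/L$, with $\delta\in(0,1)$. Let $A=\sum_{t\le n}\gamma_t$, which tends to $S-a>0$. For $0\le z\le2T$, Lemma 1 shows that the extra steps add at most $2\delta e^{-zA}$ to $\tilde W$. On the other hand, (8) gives
$$W(z)\ge c\,\frac{1-p_0(z)}z\ge c\,\frac{1-e^{-zA}}z\ge cAe^{-zA}.$$
So, for a small fixed $\delta$, we still have $\tilde V\le V$, and a constant fraction of the steps is still saved.

For the bias, $\tilde P_0(z)\le e^{-z(s_0+\delta)}$. If $z>\delta T$, this is at most $e^{-\delta^2T}$. If $0\le z\le\delta T$, we use $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ and $Q_0\le1/T$ to get
$$P_0(z)\ge e^{-zs_0-z^2/(2T)}\ge\tilde P_0(z).$$
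Since $R_0$ is the total mass of $\beta$, we conclude that $\tilde B\le B+e^{-\delta^2T}R_0$. ∎

*Proof of Theorem 3.* Rescale $\beta$ and $\nu_T$ so that $R(\eta^h)=1$. By Lemma 1, $T\sum_t\gamma_t^2P_t(z)\to\int_0^S\psi e^{-zs}ds>0$ locally uniformly in $z$. Since $V\le1$, the measures $\nu_T$ are bounded on compact sets. Pass to a subsequence with vague limit $\nu_\infty$, and let $K_\infty$ be its Laplace transform. Then $\int_0^S\psi K_\infty\le1$, so $K_\infty$ is locally integrable on $(0,S)$.

Suppose that $K_\infty$ is not a positive multiple of $K_h$. Then the two functions are linearly independent or $K_\infty=0$. In both cases, there is a continuous $\phi$ with compact support in $(0,S)$ such that
$$\int\phi K_\infty\le0<\int\phi K_h.$$
Choose $a$ below the support of $\phi$ and apply Lemma 4. The function $m$ is continuous and vanishes at $\pm\infty$. The measures $WP_n\,d\nu_T$ have mass at most $1$, and they converge vaguely to $\big(\int_J\psi e^{-zs}ds\big)d\nu_\infty$. So, by (9),
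$$\limsup_T(\tilde V-V)\le\epsilon\lim_T\int mWP_n\,d\nu_T=\epsilon\int\phi K_\infty\le0 .$$
Also, $\tilde B\le B+o(1)$, because $R_0\le T^{O(1)}$. Thus $\liminf_TR_q^\star\le1$ for some $q<1$, contradicting (2). The uniqueness of Laplace transforms completes the proof. ∎

*Proof of Theorem 4.* The only spectrum of the cosine is (7), and it charges the negative axis. So, Theorem 2(iii) applies.

For the second claim, let $\rho^+$ be the restriction of $\rho_{\cos}$ to $z>0$ plus an atom of mass $0.35$ at zero. Its transform is $K^+=k+0.35$. The function $k$ decreases, $k(1/2)=K_{\cos}(1/2)/2=1/2$, and $k(1)\ge2/\pi^2>0.2$ because $w\ge1$. Hence, for $s\le1/2$,
$$|K^+(s)-K_{\cos}(s)|=|0.35-k(1-s)|\le0.15\le0.15\,K_{\cos}(s).$$
So, $g(\theta)=h(\theta)\sqrt{K^+(s(\theta))}$ takes values in $[\sqrt{0.85},\sqrt{1.15}]$. Its variance over $\theta\in[0,1]$ is at most $(\sqrt{1.15}-\sqrt{0.85})^2/4<0.006$. Therefore,
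$$\frac{\big(\int_0^S\sqrt{K^+}\big)^2}{\int_0^S\psi K^+}=\frac{\big(\int_0^1g\big)^2}{\int_0^1g^2}\ge1-\frac{0.006}{0.85}>0.99 .$$
Lemma 3, applied to $\rho^+$ with $q=0.99$, gives the claim. ∎

## 5. Results for Common Schedules

Condition (3) has two consequences that are easy to check. A Laplace transform is analytic and log-convex, and $(1/h)'(\theta)=-\frac12(\ln K_h)'(s(\theta))$. So, *a shape with a spectrum is analytic on $(0,1)$, and its reciprocal is convex*. This gives the last four rows of Table 1. The other rows follow by computing $K_h$.

**Table 1.** The test of Theorem 2. Spectra are given up to a positive factor.

| Shape $h(\theta)$ | Spectrum | Optimal for |
|---|---|---|
| $1$ | $\delta_0$ | some convex problems |
| $(1+\kappa\theta)^{-1}$ | $\delta_{2\kappa}$ | some convex problems |
| $(1-\theta)^p$, $p>0$ | $z^{(p-1)/(p+1)}$ on $z>0$ | some convex problems |
| Exponential, $e^{-\kappa\theta}$ | $z\exp(-ze^{-\kappa}/\kappa)$ on $z>0$ | some convex problems |
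| Cosine | $\rho_{\cos}(z)$ | non-convex problems only |
| Cosine with warm-up, $\sin^2\frac{\omega(1-\theta)}2$, $\pi<\omega<2\pi$ | $\rho_{\cos}(\pi z/\omega)$ | non-convex problems only |
| $(1+\kappa\sqrt\theta)^{-1}$ | none: $1/h$ is strictly concave | no problems |
| Stagewise decay with finitely many milestones | none: $h$ jumps | no problems |
| Constant phase followed by a decay | none: $h$ is not analytic | no problems |
| Cosine decaying to a positive floor | none: $(1/h)'$ vanishes at both ends | no problems |

**Results and discussions** Among the predetermined schedules compared by Li et al. (2021), the constant, inverse-time, exponential, and cosine shapes are each optimal somewhere. The inverse square root and stagewise shapes are not. In particular, no fixed choice of milestones makes stagewise decay optimal.

The shorter replacement may slightly exceed the original peak step size. So, the table does not conflict with the optimality of an initial constant phase under a hard cap on the steps (Li et al., 2026; Bordelon and Mori, 2026).

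## 6. Conclusion

We have characterized the step size shapes that are optimal for SGD on noisy quadratics, and shown that each of them identifies its noise spectrum. The exponential step size is optimal for a convex problem. The cosine is optimal for a problem with a power-law positive spectrum and a thin negative tail. Without negative curvature it can always be shortened, but on some convex problems by at most 1%.

Our proofs need a fixed noise covariance, and the converse statements need the bound on negative curvature in (A1). We have not tested whether the spectra of trained networks are close to (7). It also remains open how state-dependent noise changes the set of optimal shapes.

## A. Appendix

### A.1 Proofs in Section 4

*Proof of Lemma 1.* For $|x|\le1$, we have $(1-x)e^x\ge1-x^2\ge0$. So, $(1-x)^2e^{2x}\ge(1-2x^2)_+$ for every real $x$. Multiply over $x_i=z\gamma_i/2$ and use $\prod_i(1-2x_i^2)_+\ge1-2\sum_ix_i^2$. The upper bound follows from $|1-x|\le e^{-x}$ for $x\le5/4$. ∎

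*Proof of Lemma 2.* Let $\Phi(u)=(u-\sin u)/(2\pi)$ and $G(u)=-\cot(u/2)$ for complex $u$. Extend $x(y)=\arccos(y/\sinh y)$ to an even function with $x(0)=0$, and let
$$\Omega=\{x+iy:\ x(y)<x<2\pi-x(y)\}.$$
We have $2\pi\operatorname{Im}\Phi(x+iy)=y-\cos x\sinh y$. This vanishes on $\partial\Omega$ and has the sign of $y$ inside $\Omega$. On the left boundary $\Phi=-r$, and on the right boundary $\Phi=1+r$, with $r=r(|y|)$ as in (5).

Since $\Phi'$ vanishes only on $2\pi\mathbb Z$, we have $r'(y)=-\Phi'(u)(x'(y)+i)\ne0$ for $y>0$. Also, $r(0)=0$ and $r(y)\to\infty$. So, $r$ is an increasing bijection of $(0,\infty)$. It follows that, for $s\in(0,1)$, the only zero of $\Phi-s$ in $\bar\Omega$ is the simple real zero $u_s$ given by (4).

Consider
$$\frac{G(u)\Phi'(u)}{(\Phi(u)-s)^2}=\frac{-\sin u}{2\pi(\Phi(u)-s)^2}.$$
This function is $O(e^{-|y|})$ in $\Omega$ as $|y|\to\infty$. Its only pole in $\bar\Omega$ is $u_s$, with residue $G'(u_s)/\Phi'(u_s)=\frac\pi2K_{\cos}(s)$. We integrate it counterclockwise along $\partial\Omega$, using $r$ as the variable on each of the four half-branches. The values of $G$ on the upper and lower halves are conjugate, and on both upper halves
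$$\operatorname{Im}G=\frac{\sinh y}{\cosh y-\cos x(y)}=w(r).$$
The residue theorem gives
$$2\pi i\cdot\frac\pi2K_{\cos}(s)=2i\int_0^\infty w(r)\left[\frac1{(r+s)^2}+\frac1{(1+r-s)^2}\right]dr,$$
which is (6). Substituting $p^{-2}=\int_0^\infty ze^{-pz}dz$ and using Tonelli's theorem gives the representation by (7).

Next, $\cos x(y)=y/\sinh y\ge e^{-y}$, so $w\ge1$. As $y\to\infty$, $w\to1$. As $y\to0$, we have $x(y)\sim y/\sqrt3$, $r\sim|u|^3/(12\pi)\asymp y^3$, and $w\sim3/(2y)$. Thus $w(r)\asymp1+r^{-1/3}$, and (7) gives $\rho_{\cos}(z)\asymp1+z^{1/3}$. ∎

*Proof of Lemma 3.* Let $\Theta(\sigma)=\int_0^\sigma\sqrt K$ for $\sigma\in[0,\infty]$, allowing infinite values. By Cauchy-Schwarz, $\Theta(S)<\infty$.

*The initial point.* Since $K$ is log-convex, $\sqrt{K(s)}\,e^{z_0s}$ is nondecreasing on $[S/2,\infty)$ for all large $z_0>0$. Put
$$b_0=\frac{2\Theta(S)\sqrt{K(S)}}{qz_0},\qquad b(\sigma)=b_0e^{-z_0(\sigma-S)},\qquad F=b+\frac{\Theta^2}q.$$
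For $\sigma\ge S/2$, on either side of $S$, this monotonicity gives
$$\Theta(\sigma)^2-\Theta(S)^2\ge2\Theta(S)\int_S^\sigma\sqrt K\ge q\,(b(S)-b(\sigma)).$$
So, $F(\sigma)\ge F(S)$ for $\sigma\ge S/2$. Fix $z_0$ so large that also $b(S/2)>F(S)$, and take $\beta=b(0)\delta_{z_0}$. For $\eta^h$, we have $B\to b_0$.

*The noise.* Let $v(z)=\int_0^S\psi e^{-zs}ds$, so that $\int v\,d\rho=\int_0^S\psi K$. Restrict $\rho$ to $[-j,j]$ and move its mass to a fine finite grid that avoids zero. Use positive grid points if $\rho$ is supported on $[0,\infty)$. This gives measures $\nu^{(j)}\to\rho$ vaguely, with $\int v\,d\nu^{(j)}\to\int v\,d\rho$. For fixed $j$, the variance term of $\eta^h$ tends to $\int v\,d\nu^{(j)}$ by Lemma 1. Take $\nu_T=\nu^{(j(T))}$ with $j(T)\to\infty$ slowly enough. Then (A1) holds and $V\to\int_0^S\psi K$.

*The lower bound.* Take schedules with at most $q'T$ nonzero steps whose errors converge, along a subsequence, to $\liminf_TR^\star_{q'}$. These errors are bounded, and we may assume that $s_0\to\sigma\in[0,\infty]$. Fix $D<\infty$ and a continuous $\chi:\mathbb R\to[0,1]$ supported in $[-\Lambda,\Lambda]$, with $\int\chi\,d\rho>0$. By Lemma 1,
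$$M_t\ge\Big(1-\frac{\Lambda^2Q_t}2\Big)\int\chi(z)e^{-zs_t}\,d\nu_T(z). \tag{16}$$
So, there is $m_0>0$ such that, for large $T$, $M_t\ge m_0$ whenever $s_t\le D$ and $Q_t\le\Lambda^{-2}$. Conversely, if $M_i\ge m_0$ for all $i\ge t$, then $Q_{t-1}\le V/(m_0T)\le\Lambda^{-2}$. Downward induction from $Q_T=0$ yields $\sum_{t:\,s_t\le D}\gamma_t^2=O(1/T)$.

Let $K_\chi(s)=\int\chi e^{-zs}d\rho$. Now (16) gives $M_t\ge K_\chi(s_t)-o(1)$, uniformly over $s_t\le D$. By Cauchy-Schwarz and the convergence of Riemann sums,
$$V\ge\frac1{q'}\Big(\sum_{t:\,s_t\le D}\gamma_t\sqrt{M_t}\Big)^2\ge\frac1{q'}\Big(\int_0^{\min\{\sigma,D\}}\sqrt{K_\chi}\Big)^2-o(1).$$
If $\sigma<\infty$, taking $D>\sigma$ also shows that $Q_0\to0$, so $B\ge b(\sigma)-o(1)$. If $\sigma=\infty$, this bound is trivial. Letting $\chi\uparrow1$ and $D\to\infty$, we obtain
$$\liminf_TR^\star_{q'}\ge b(\sigma)+\frac{\Theta(\sigma)^2}{q'}.$$
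If $\sigma\le S/2$, the first term already exceeds $F(S)$. Otherwise, the right-hand side is at least $F(\sigma)\ge F(S)$, and it exceeds $F(S)$ when $q'<q$. ∎

*Proof of Lemma 4.* Let $\tilde\psi=\psi+\epsilon\phi$ on $J$. For small $\epsilon>0$, it is bounded away from zero and is at most $6/5$. Moreover,
$$\tilde\theta:=\int_J\frac{ds}{\tilde\psi}=\theta_1-\epsilon\int_J\phi K_h+O(\epsilon^2)<\theta_1 .$$
Define $\tilde h$ on $[0,\tilde\theta]$ by $\tilde h\big(\int_s^Sds'/\tilde\psi(s')\big)=\tilde\psi(s)$. Then $\int_0^{\tilde\theta}\tilde h=S-a=\int_0^{\theta_1}h$. The new head consists of the steps $\tilde h(t/T)/L$ for $t\le\lfloor\tilde\theta T\rfloor$, multiplied by a common factor $1+o(1)$ that makes the sums of the two heads equal. This saves $(\theta_1-\tilde\theta)T-O(1)$ steps.

The function $m$ is continuous on the compact set $[-\infty,\infty]$. So, it suffices to show that
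$$\limsup_T\frac{\tilde W(z_T)}{W(z_T)}\le1+\epsilon m(z)=\frac{\int\tilde\psi\,de_z}{\int\psi\,de_z}$$
along any subsequence with $z_T\in Z_T$ and $z_T\to z\in[-\infty,\infty]$. There are three cases.

- *$z$ is finite.* By Lemma 1, $W(z_T)\to\int_J\psi e^{-z(s-a)}ds$. The same holds for $\tilde W$ with $\tilde\psi$.

- *$z=+\infty$.* We may assume that $z_T/T\to x\in[0,2]$. The weights $p_t-p_{t-1}$ in (8) are nonnegative and sum to $1-p_0\to1$. By Lemma 1, they concentrate on the last $\theta T$ steps of the head, for every $\theta>0$. Hence, $z_TW(z_T)\to\psi(a)/(1-x\psi(a)/4)$, and likewise for $\tilde W$. Since $\tilde\psi(a)\le\psi(a)$, the ratio of the limits is at most $\tilde\psi(a)/\psi(a)$.

- *$z=-\infty$.* Now $z_T^2/T\to0$, so Lemma 1 gives $p_t=(1+o(1))\exp\big(|z_T|\sum_{t<i\le n}\gamma_i\big)$ uniformly in $t$. The probability weights $(p_{t-1}-p_t)/(p_0-1)$ concentrate on the first $\theta T$ steps, for every $\theta>0$. By (8), $W(z_T)=(\psi(S)+o(1))e^{|z_T|A}/|z_T|$, where $A=\sum_{t\le n}\gamma_t$. The new head has exactly the same sum $A$, so the ratio tends to $\tilde\psi(S)/\psi(S)$.

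Finally, both schedules have the same $s_0$, which tends to $S>0$, and Lemma 1 gives $\tilde P_0(z)\le e^{-zs_0}$ on $Z_T$. For $z>2T^{1/3}$, this is at most $e^{-cT^{1/3}}$. For $|z|\le2T^{1/3}$, Lemma 1 and $Q_0\le1/T$ give $P_0(z)\ge(1-2T^{-1/3})e^{-zs_0}$. Integrating against $\beta$ proves the bound on $\tilde B$. ∎
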